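# Approximate Symmetries of POMDPs and POSGs: A Linear-Factor Algorithm and a Nearly Matching Lower Bound under LWE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact symmetries of Partially Observable Markov Decision Processes (POMDPs) and Partially Observable Stochastic Games (POSGs) can be found with a graph isomorphism (GI) solver, but arbitrarily small errors in the model destroy them. Kang and Kim asked for a way to compute approximate symmetries together with an error bound.

For an explicitly given model with $N$ parameters, not counting zero probabilities, we find approximate symmetries with error amplified by $O(N)$, in polynomial time with a GI oracle and hence in quasipolynomial time. For every fixed $\delta>0$, amplification $N^{1/2-\delta}$ is NP-hard, and amplification $N^{1-\delta}$ is as hard as Learning With Errors (LWE) with polynomial modulus. The LWE bound also applies to methods that never produce a symmetry and only certify that two approximately symmetric beliefs have close optimal values. If LWE has no quasipolynomial algorithm, the exponent 1 is therefore optimal for quasipolynomial time.

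*Key words:* POMDP, POSG, Approximate Symmetry, Graph Isomorphism, Hardness of Approximation

## 1. Introduction

Planning under partial observability is PSPACE-hard already for one agent and a finite horizon [16], so it pays to avoid solving the same subproblem twice. A symmetry is a relabeling of states, actions, observations and agents that leaves the model unchanged. It turns a solution at one belief into a solution at another. Narayanamurthy and Ravindran [13] showed that finding the symmetries of an MDP is GI-complete. Kang and Kim [8] proved the same for POMDPs and POSGs, and used the symmetries to speed up value iteration and multi-agent dynamic programming. By Babai's theorem [2], exact symmetries can now be found in quasipolynomial time.

These methods need parameters to be exactly equal, which estimated parameters rarely are. Kang and Kim end their paper by proposing to compute approximate symmetries with an error bound. Tewolde et al. [20] likewise leave approximate symmetries open for normal-form games. Muglich et al. [12] and Liu et al. [10] learn symmetries from data. For MDPs, the loss caused by a *given* approximate homomorphism is understood [18], and finding a smallest approximate state aggregation is NP-hard [5].

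The closest complexity results concern graphs. Arvind et al. [1] study approximate isomorphism, and Gervens and Grohe [6] prove NP-hardness for graph distances based on matrix norms. O'Donnell et al. [14] rule out robust isomorphism testing under a hypothesis on random 3XOR. We know of no earlier work that determines by what power of the model size an efficient algorithm must amplify the error.

We measure a relabeling by its *defect*, the largest $\ell_1$ change that it causes in a row of the model. An $\epsilon$-symmetry is a relabeling of defect at most $\epsilon$. Our results are as follows, for any fixed $\delta>0$.

- With a GI oracle, one can compute in polynomial time at most $N+1$ groups that together contain every $\epsilon$-symmetry and contain only $6N\epsilon$-symmetries (Theorem 2).
- It is NP-hard to distinguish a POMDP that has a nontrivial $\epsilon$-symmetry from one that has no nontrivial $N^{1/2-\delta}\epsilon$-symmetry (Theorem 3).
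- It is LWE-hard to distinguish two beliefs that are symmetric up to error $N^{-1+\delta}$ from two beliefs whose optimal values are 1 and at most $1/10$. Transferring a policy between such nearly symmetric beliefs is also LWE-hard (Theorem 4).
- For two cooperating agents and horizon 2, certifying close optimal values with amplification $N^{1/6-\delta}$ is NP-hard (Theorem 5).

In the last two results, the negative instances are specified by optimal values alone. These bounds therefore cannot be avoided by relaxing the definition of symmetry.

Our algorithm combines the graph encoding of [8] with shifted grids [7], whose widths we adapt to clusters of rows. Theorem 3 uses the gadgets of Cai, Fürer and Immerman [3], and the encoding of formulas by Reed–Solomon power sums from the polynomial-factor hardness proof for the closest vector and nearest codeword problems [14]. These two ingredients would already give some small exponent. Reaching $1/2$ requires a sparse system over a field whose size is linear in the gap, and we give a complete proof of this version.

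## 2. Formal Models: POMDPs and POSGs

A POSG is a tuple $M=\langle I,S,\{A_i\},\{Z_i\},T,O,\{R_i\}\rangle$ with finite sets of agents, states, local actions and local observations. For a joint action $\vec a$:

- $T(s,\vec a,s')$ is the probability of moving from $s$ to $s'$;
- $O(s',\vec a,\vec z)$ is the probability of the joint observation $\vec z$ on arrival in $s'$;
- $R_i(s,\vec a)\in[0,1]$ is the reward of agent $i$.

The tables are rational and given explicitly. A DEC-POMDP is a POSG with a common reward, and a POMDP is a POSG with one agent.

A belief is a distribution on $S$, and we identify a state with the belief concentrated on it. Under a joint policy $\pi$, each agent acts on its own past actions and observations. For a horizon $H$ and a discount $\gamma\in(0,1]$, let
$$V_i^\pi(b)=\mathbb E\sum_{t=0}^{H-1}\gamma^tR_i(s_t,\vec a_t),\qquad s_0\sim b .$$
When the reward is common, $V^*(b)$ is the maximum over $\pi$. Our lower bounds use $\gamma=1$.

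An instance consists of $M$ and two beliefs $b,c$. Its *rows* are of four types: the distributions $T(s,\vec a,\cdot)$, the distributions $O(s,\vec a,\cdot)$, the one-entry vectors $R_i(s,\vec a)$, and the two beliefs. A reward row has *size* 1, and the size of any other row is its number of nonzero entries. The sum of all row sizes is denoted by $N$.

## 3. Approximate Symmetries in POMDPs and POSGs

### 3.1. Definition of Approximate Symmetries

A *relabeling* $\phi$ consists of permutations of $I$ and $S$, together with bijections $A_i\to A_{\phi(i)}$ and $Z_i\to Z_{\phi(i)}$. It acts in the natural way on joint actions, joint observations and joint policies. For the row $u=T(s,\vec a,\cdot)$, put $u^\phi(s')=T(\phi s,\phi\vec a,\phi s')$. Define $u^\phi$ in the same way for observation and reward rows.

**Definition 1.** *The* defect *of $\phi$ is $\operatorname{def}(\phi)=\max_u\|u-u^\phi\|_1$, where $u$ ranges over the rows of $M$. We call $\phi$ an* $\epsilon$-symmetry *if $\operatorname{def}(\phi)\le\epsilon$. For beliefs $b,c$, let*
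$$\operatorname{def}(\phi;b,c)=\max\Big\{\operatorname{def}(\phi),\ \sum_s|b(s)-c(\phi s)|\Big\},\qquad d(b,c)=\min_\phi\operatorname{def}(\phi;b,c).$$

The relabelings of defect zero are the automorphisms of [8]. As an example, take the tiger domain with listening accuracy $0.85$ on the left and $0.84$ on the right. Exchanging left and right is no longer an automorphism, but it is a $0.02$-symmetry.

### 3.2. Properties of Approximate Symmetries

The following bound is a form of the simulation lemma [9]. Put
$$\Lambda=\sum_{t=0}^{H-1}\gamma^t\left(t+\tfrac32\right)\le\tfrac32\min\{H,(1-\gamma)^{-1}\}^2 .$$

**Theorem 1.** *If $\operatorname{def}(\phi;b,c)\le\epsilon$, then $|V_i^\pi(b)-V_{\phi(i)}^{\phi(\pi)}(c)|\le\Lambda\epsilon$ for every agent $i$ and joint policy $\pi$.*

*Proof.* The second value is agent $i$'s value of $\pi$ in the model with rows $u^\phi$ and initial belief $c\circ\phi$. Couple the runs of $\pi$ in this model and in $M$. While they agree, each draw of a state or an observation separates them with probability at most $\epsilon/2$. They have thus separated by time $t$ with probability at most $(t+\frac12)\epsilon$. The rewards differ by at most $\epsilon$ before separation and by at most 1 after it. Summing over $t$ gives the bound. □

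Since $\phi$ is a bijection on joint policies and preserves unilateral deviations, we obtain the following.

**Corollary 1.** *With a common reward, $|V^*(b)-V^*(c)|\le\Lambda\, d(b,c)$. In any POSG, if $\pi$ is a Nash equilibrium at $b$ and $\operatorname{def}(\phi;b,c)\le\epsilon$, then $\phi(\pi)$ is a $2\Lambda\epsilon$-Nash equilibrium at $c$.*

These bounds do not depend on the size of the model. The dependence on $N$ arises only when they have to be computed.

## 4. Approximate Symmetry Discovery in the Models

### 4.1. Graph Encoding of a Rounded Model

The graph of [8] has a vertex for each agent, local action and local observation, and two adjacent vertices for each state, representing it as a current and as a next state. These five kinds of vertex have different colors. Actions and observations are joined to their agents. Each entry of a table or of the initial belief has a vertex joined to its indices. For any coloring of the entries by further colors, the isomorphisms between two such graphs correspond exactly to the relabelings that preserve the entry colors. With a GI oracle, an isomorphism and generators of the automorphism group can be found in polynomial time [11].

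Kang and Kim color each entry by its value. Table 1 gives our coloring.

> **Require:** $M$, beliefs $b,c$, and a rational $\epsilon>0$.
>
> 1. Link two rows of the same type if their $\ell_1$ distance is at most $\epsilon$ after both are sorted in decreasing order.
> 2. For each connected component $C$, let $k_C$ be the least size of a row in $C$, and put $W_C=2N\epsilon/k_C$.
> 3. For $\theta\in[0,1)$, give an entry $x$ of a row in $C$ the color $(C,\lfloor x/W_C+\theta\rfloor)$.
> 4. For each distinct coloring, return the set $\Phi_\theta$ of isomorphisms from the graph of $(M,b)$ to that of $(M,c)$.

*Table 1: Symmetry discovery by rounding. Each nonempty $\Phi_\theta$ is a coset, returned as one element together with generators of the group.*

**Theorem 2.** *The algorithm of Table 1 runs in polynomial time with a GI oracle and returns at most $N+1$ sets. Every $\phi$ with $\operatorname{def}(\phi;b,c)\le\epsilon$ belongs to one of them, and every member $\phi$ of any of them has $\operatorname{def}(\phi;b,c)\le6N\epsilon$. If $b=c$, the sets are groups.*

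*Proof.* As $\theta$ increases through $[0,1)$, a zero entry keeps its color, and any other entry changes color at most once, at an explicit rational point. Hence there are at most $N+1$ colorings, and they can be listed in polynomial time. If $b=c$, the two graphs coincide and $\Phi_\theta$ is a group.

Let $r_C$ be the number of rows in $C$, so that $\sum_Cr_Ck_C\le N$. Suppose that $\operatorname{def}(\phi;b,c)\le\epsilon$. Sorting two vectors does not increase their $\ell_1$ distance, so $\phi$ matches each row with a row of the same component. For uniformly random $\theta$, matched entries $x,x'$ in component $C$ get different colors with probability at most $|x-x'|/W_C$. Therefore
$$\Pr[\phi\notin\Phi_\theta]\le\sum_C\frac{r_C\epsilon}{W_C}=\sum_C\frac{r_Ck_C}{2N}\le\frac12,$$
and $\phi$ belongs to some $\Phi_\theta$.

Conversely, let $\phi\in\Phi_\theta$, and let $u,u'$ be two rows matched by $\phi$, with their entries aligned. They lie in one component $C$, and their entries differ by less than $W_C$. Define the *tail* of a row in $C$ as its mass outside its $k_C$ largest entries. Some row in $C$ has tail zero, and the tail changes by at most $\epsilon$ along a link. Every tail is thus at most $r_C\epsilon$. Treating separately the at most $2k_C$ positions that hold the $k_C$ largest entries of $u$ or of $u'$, we get
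$$\|u-u'\|_1\le2k_CW_C+2r_C\epsilon\le6N\epsilon.\qquad\square$$

Taking $b=c$ uniform covers all $\epsilon$-symmetries of $M$. For each resulting group, we may also average the table entries over its orbits. This replaces every row $u$ by the mean of the rows $u^\phi$. The new model is exactly symmetric under the group, and each of its rows is within $6N\epsilon$ of the original. Any planner for exact symmetries can be run on it.

**Corollary 2.** *In polynomial time with a GI oracle, and hence in quasipolynomial time, one can find $\phi$ with $\operatorname{def}(\phi;b,c)\le12N\,d(b,c)$.*

*Proof.* The case $d(b,c)=0$ is detected and solved by coloring entries with their values. Otherwise $d(b,c)$ lies between the least nonzero difference of two entries and 2. Run Table 1 for the polynomially many powers of two in this range, and keep the best representative returned. One of these powers lies in $[d(b,c),2d(b,c))$. □

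### 4.2. A Sparse System of Parity Equations

The next lemma is the basis of both NP-hardness results. Conditions (C1)–(C3), and the use of valuations to decode them, follow [14]. The determinant estimates in Steps 1 and 3 are what allow $q$ to be linear in $K$.

**Lemma 1.** *Let $\psi$ be a 3-CNF formula with at most $\ell$ variables and at most $\ell$ clauses. Let $K\ge1$ be an integer, and let $q$ be the least power of two with $q\ge200\ell^3K$. In time polynomial in $\ell$ and $K$, one can construct a system $\mathcal E$ of equations $y+y'+y''=0$ over $\mathbb F_2$, with $O(\ell q^2\log^4q)$ variables and equations. The system has a marked variable $y^*$ and at most $8\ell q$ disjoint* blocks *of $q$ variables each, and it satisfies the following.*

*(a) If $\psi$ is satisfiable, some solution has $y^*=1$ and at most one 1 in each block.*

*(b) If $\psi$ is unsatisfiable, every nonzero solution has more than $K$ ones in some block. Moreover, every solution with $y^*=1$ has more than $Kq$ ones in the blocks altogether.*

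*Proof.* Let $\mathbb F=\mathbb F_q$ and $J=50\ell^2K$, so that $2\ell J\le q/2$. Assign distinct points $\omega_i\in\mathbb F$ to the variables $i$ of $\psi$.

We use one *table* named $*$, and one table $(C,\beta)$ for each clause $C$ and each satisfying assignment $\beta$ of its variables. There are at most $8\ell$ tables. Table $\tau$ consists of bits $x_{\tau,p,w}$ for $p,w\in\mathbb F$. A block is obtained by fixing $\tau$ and $p$. We impose the following conditions for all $p\in\mathbb F$ and $0\le j\le2J$, with $0^0=1$.

- **(C1)** For each clause $C$ and each $w$, $\ x_{*,p,w}=\sum_\beta x_{(C,\beta),p,w}$.
- **(C2)** For each $\tau$, $\ \sum_wx_{\tau,p,w}w^j=\mu_{\tau,j}(p)$, where $\mu_{\tau,j}\in\mathbb F[X]$ has degree at most $\ell j$.
- **(C3)** For each $\tau=(C,\beta)$ and each variable $i$ of $C$, $\ \sum_wx_{\tau,p,w}(w-\beta_i)^j=(p-\omega_i)^j\nu_{\tau,i,j}(p)$, where $\nu_{\tau,i,j}\in\mathbb F[X]$ has degree at most $(\ell-1)j$.

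The bits of the coefficients of $\mu$ and $\nu$ are auxiliary variables. They are determined by $x$, because all right-hand sides have degree less than $q$. We let $y^*$ be the parity of the block $(*,0)$.

*Size.* A polynomial of degree less than $q$ can be evaluated on all of $\mathbb F$ with $O(q\log^2q)$ additions and multiplications by constants (cf. [4]). To do so, fix a maximal chain of $\mathbb F_2$-subspaces of $\mathbb F$. The vanishing polynomial of a coset of the $k$-dimensional subspace is additive up to a constant, so it has at most $k+2$ terms. Reducing modulo these polynomials, for decreasing $k$, costs $O(q\log q)$ operations per level. Each operation takes $O(\log^2q)$ XOR gates.

Let $\zeta$ generate $\mathbb F^\times$. For $a\in\{0,1\}$ and $j\ge1$, the sum $\sum_wx_{\tau,p,w}(w-a)^j$ is the value at $\zeta^j$ of $\sum_{k=0}^{q-2}x_{\tau,p,a+\zeta^k}Y^k$. For $j=0$ it is the parity of the block. Thus $O(\ell q)$ evaluations compute both sides of (C2) and (C3), and all the conditions can be expressed with $O(\ell q^2\log^4q)$ gates.

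We introduce a variable and an equation for each gate. Variables may repeat in an equation, so $y+y+y=0$ supplies a zero variable, with which equalities can be expressed. All variables are determined by $x$.

*Proof of (a).* Take a polynomial $g$ of degree less than $\ell$ whose values at the $\omega_i$ form a satisfying assignment. In table $*$, and in the tables $(C,\beta)$ that agree with this assignment, set $x_{\tau,p,w}=1$ exactly when $w=g(p)$. Leave the other tables empty. In the nonempty tables, (C2) and (C3) hold with $\mu_{\tau,j}=g^j$ and $\nu_{\tau,i,j}=((g-\beta_i)/(X-\omega_i))^j$. Condition (C1) holds as well, and $y^*=1$.

*Proof of (b).* Let $\psi$ be unsatisfiable, and consider a solution with at most $Kq$ ones in each table. We will show that
$$\mu_{\tau,j}=0\quad\text{for all }\tau\text{ and all }j\le J.\tag{1}$$
This gives $y^*=0$, which proves the second claim. If each block has at most $K$ ones, then (1) and the invertibility of Vandermonde matrices force every block to be empty, which proves the first claim.

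Let $\mathbb K$ be an algebraic closure of $\mathbb F(X)$. On the polynomials in $\mathbb K[Y]$ of degree at most $2J$, define a $\mathbb K$-linear functional by $L_\tau(Y^j)=\mu_{\tau,j}$.

*Step 1: each table satisfies a short recurrence.* Let $r$ be the rank of the matrix $(\mu_{\tau,j+k})_{0\le j,k\le J}$. A nonzero $r\times r$ minor has degree at most $2\ell Jr\le qr/2$.

If the block $(\tau,p)$ has $n_p$ ones, then by (C2) the matrix has rank at most $n_p$ at $X=p$. Row operations over $\mathbb F$ then make at least $r-n_p$ rows of the minor vanish at $p$. The minor therefore has a zero of order at least $r-n_p$ there. Summing over $p$ gives $qr-Kq\le qr/2$, so $r\le2K$.

The first $r+1$ columns are dependent. Hence there is a monic $P_\tau\in\mathbb K[Y]$ with $L_\tau(P_\tau Y^j)=0$ for $0\le j\le J$. Choose it of least degree $d_\tau$, so that $d_\tau\le2K$. Define $\lambda_\tau(f)=L_\tau(f\bmod P_\tau)$ for all $f\in\mathbb K[Y]$. This functional agrees with $L_\tau$ in degrees up to $J+d_\tau$. Moreover,
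$$\lambda_\tau(gf)=0\text{ for all }f\quad\Longrightarrow\quad P_\tau\mid g,\tag{2}$$
because a nonzero remainder $g\bmod P_\tau$ would contradict the minimality of $d_\tau$.

By (2), the bilinear form $\lambda_\tau(fg)$ on $\mathbb K[Y]/(P_\tau)$ is nondegenerate. Its Gram determinant
$$\Delta_\tau=\det(\mu_{\tau,j+k})_{0\le j,k<d_\tau}$$
is thus a nonzero polynomial in $X$, of degree at most $\ell d_\tau^2$.

Let $D=\max_\tau d_\tau$. If $D=0$, then (1) holds. We assume $D\ge1$ and derive a contradiction.

*Step 2: roots are shared.* The *family* of a clause $C$ consists of $*$ and the tables $(C,\beta)$. It has at most eight members. By (C1), their functionals $L_\tau$ sum to zero. The sum of their $\lambda_\tau$ therefore vanishes in degrees up to $J$. It also vanishes on all multiples of $\prod_\tau P_\tau$, which has degree at most $16K\le J$. So this sum is identically zero. By (2), each $P_\tau$ divides the least common multiple of the other polynomials in the family.

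*Step 3: few roots are bad.* Extend the order of vanishing at $X=\omega_i$ to a valuation $v_i$ on $\mathbb K$. For $\tau=(C,\beta)$ and a variable $i$ of $C$, call a root $\xi$ of $P_\tau$ *bad for* $(\tau,i)$ if $v_i(\xi-\beta_i)\le0$. Let $k$ be the number of such roots, counted with multiplicity. We claim that
$$k\le\ell D^2/J_0,\qquad\text{where }J_0=43\ell^2K.\tag{3}$$

Assume $k\ge1$. Let $\mathcal O$ be the valuation ring of $v_i$, and put $U=Y-\beta_i$. Condition (C3) gives the polynomial identity $L_\tau(U^j)=(X-\omega_i)^j\nu_{\tau,i,j}$, since both sides have degree less than $q$. Hence
$$v_i(\lambda_\tau(U^j))\ge j\qquad(0\le j\le J).\tag{4}$$
Up to a nonzero scalar, $P_\tau=P^+P^-$, where
$$P^+=\prod_{\xi\text{ not bad}}\big(U-(\xi-\beta_i)\big),\qquad P^-=\prod_{\xi\text{ bad}}\Big(1-\frac U{\xi-\beta_i}\Big).$$
Both factors lie in $\mathcal O[U]$, and $P^-$ has constant term 1. Truncating the power series $1/P^-$ gives $1=P^-B+U^{J_0}E$ with $B,E\in\mathcal O[U]$ and $\deg E<k$.

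For $f\in\mathcal O[U]$ of degree less than $d_\tau+k$, it follows that
$$\lambda_\tau(P^+f)=\lambda_\tau(U^{J_0}EP^+f).$$
The argument on the right has degree at most $J_0+3d_\tau\le J$. By (4), this value has valuation at least $J_0$.

Now compute the Gram matrix in the basis
$$1,\ U,\ \dots,\ U^{d_\tau-k-1},\ P^+,\ UP^+,\ \dots,\ U^{k-1}P^+ .$$
These polynomials are monic of degrees $0,\dots,d_\tau-1$, so the determinant is still $\Delta_\tau$. All entries lie in $\mathcal O$ by (4), and those in the last $k$ rows have valuation at least $J_0$. Thus $kJ_0\le v_i(\Delta_\tau)\le\deg\Delta_\tau\le\ell D^2$, which is (3).

*Step 4: every root is bad somewhere.* Let $\xi$ be a root of some $P_\tau$, and let $e(\xi)$ be its largest multiplicity over all tables. Call the tables attaining this multiplicity *maximal*. We claim that $\xi$ is bad for some $(\tau,i)$ with $\tau$ maximal.

Suppose otherwise. The inequalities $v_i(\xi)>0$ and $v_i(\xi-1)>0$ cannot both hold, so the assignments of any two maximal clause tables agree on their common variables. If $*$ is maximal, Step 2 gives a maximal table $(C,\beta)$ for every clause $C$, and these assignments combine to satisfy $\psi$. If $*$ is not maximal, then some $(C,\beta)$ is, and Step 2 gives a maximal $(C,\beta')$ with $\beta'\ne\beta$. Both cases are impossible, which proves the claim.

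There are at most $21\ell$ pairs $(\tau,i)$. By (3) and $D\le2K$,
$$D\le\sum_\xi e(\xi)\le\frac{21\ell^2D^2}{J_0}\le\frac{42}{43}D .$$
This contradiction proves (1). □

### 4.3. Computational Complexity

**Theorem 3.** *Fix $\delta\in(0,\frac12)$. Given a POMDP with four actions and one observation, two states $b,c$, and $\epsilon>0$, it is NP-hard to distinguish the following cases.*

*(i) Some involution $\phi\ne\mathrm{id}$ has $\operatorname{def}(\phi;b,c)\le\epsilon$.*

*(ii) Every relabeling $\phi\neq\mathrm{id}$ has $\operatorname{def}(\phi)>N^{1/2-\delta}\epsilon$, and $d(b,c)>N^{1/2-\delta}\epsilon$.*

*Proof.* Apply Lemma 1 with $K=\ell^{\lceil2/\delta\rceil}$, where we may take $\ell$ to be large. Number the variables $1,\dots,L$, and regard the equations as distinct ordered triples. The actions are $a_0,\dots,a_3$. The states are listed below, and every unspecified transition is a self-loop.

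- *Names* $n_0,\dots,n_L$. Action $a_0$ sends $n_y$ to $n_{y-1}$ for $y\ge1$. For $k=1,2,3$, action $a_k$ sends $n_k$ to $n_0$.
- *Literals* $(y,0)$ and $(y,1)$ for each variable $y$. Action $a_0$ sends both to $n_y$.
- *Constraints* $(E,\sigma)$, for each equation $E=(y_1,y_2,y_3)$ and each $\sigma\in\mathbb F_2^3$ of even parity. For $k=1,2,3$, action $a_k$ sends $(E,\sigma)$ to $(y_k,\sigma_k)$.
- *Block states* $s_B$, one for each block $B$. Action $a_0$ sends $s_B$ to $(y,0)$, with $y$ uniform in $B$.

The reward is 1 at names and 0 elsewhere. Put $b=(y^*,0)$, $c=(y^*,1)$ and $\epsilon=2/q$. Then $N=O(\ell q^2\log^4q)\le\ell^8K^2$, so
$$N^{1/2-\delta}\le\ell^4K^{1-2\delta}\le K .$$

A solution $f$ of $\mathcal E$ defines a relabeling $\phi_f$ that adds $f$ to the bits of all literals and constraints and fixes everything else. It is its own inverse and preserves every row except those of the block states under $a_0$. Hence
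$$\operatorname{def}(\phi_f)=\frac2q\max_B\big|\{y\in B:f_y=1\}\big|.\tag{5}$$

We show that every relabeling $\phi$ of defect less than 1 is some $\phi_f$. A point mass has $\ell_1$ distance at least 1 from any other point mass and from any uniform distribution on $q$ states. So $\phi$ preserves deterministic transitions exactly, fixes $a_0$, and permutes the block states. It preserves rewards and therefore permutes the names. The names form a path under $a_0$, so each of them is fixed, and this in turn fixes $a_1,a_2,a_3$.

The literals of $y$ are the only states other than names that $a_0$ sends to $n_y$. Thus $\phi(y,\beta)=(y,\beta+f_y)$ for some vector $f$. A constraint is determined by its three successors, so $(E,\sigma)$ is mapped to $(E,\sigma+f|_E)$. This forces $f$ to satisfy $E$. Finally, different blocks are disjoint, so each $s_B$ is fixed. Hence $\phi=\phi_f$.

If $\psi$ is satisfiable, Lemma 1(a) and (5) give case (i). If it is not, Lemma 1(b), (5) and $K\epsilon<1$ show that every $\phi\ne\mathrm{id}$ has defect greater than $K\epsilon$. Since $\operatorname{def}(\mathrm{id};b,c)=2$, we are in case (ii). □

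In case (i), averaging the model with its image under $\phi$ gives an exactly symmetric model at row distance at most $\epsilon/2$. The hardness therefore already occurs for small perturbations of exactly symmetric POMDPs.

## 5. Exploiting Approximate Symmetries in the Solution Methods

A planner may have no need for the relabeling itself. To merge two beliefs, it only needs to know that their values are close, and it might establish this by a convex relaxation or by other means. The next definition covers all such methods.

**Definition 2.** *A* $\kappa$-certifier *is an algorithm that, given a model with a common reward, a horizon and beliefs $b,c$, outputs a number $\Delta$ with*
$$|V^*(b)-V^*(c)|\le\Delta\le\kappa\Lambda\, d(b,c).$$

By Corollary 1, exhaustive search gives a 1-certifier. Corollary 2 gives a $12N$-certifier that runs in quasipolynomial time. It also transfers policies: if $\pi$ is optimal at $b$, then by Theorem 1 and Corollary 1, $\phi(\pi)$ loses at most $(12N+1)\Lambda\,d(b,c)$ at $c$.

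### 5.1. Limits of Symmetry Exploitation in POMDPs

An instance of LWE [19] with dimension $h$ and modulus $Q$ is a pair $(G,v)$, where $G\in\mathbb Z_Q^{m\times h}$ is uniformly random. We take $m=h^2$. In the *random* case, $v\in\mathbb Z_Q^m$ is uniform and independent of $G$. In the *planted* case, $v=Gx^*+e$, where $x^*$ is uniform and the entries of $e$ are independent centered Gaussians of variance $h$, rounded to integers.

We call a task *LWE-hard* if, for some modulus $Q=h^{O(1)}$, distinguishing the two cases with constant advantage reduces to it in randomized polynomial time. The standard LWE assumption says that no such task has a polynomial-time algorithm, and the same is commonly assumed for quasipolynomial time. It is supported by quantum reductions from worst-case lattice problems [17, 19].

**Theorem 4.** *Fix $\delta\in(0,\frac14)$. The following tasks are LWE-hard for POMDPs with one observation and horizon $H\le N^\delta$.*

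*(a) Distinguishing the case $d(b,c)\le N^{-1+\delta}$ from the case in which $V^*(b)=1$ and $V^*(c)\le1/10$.*

*(b) Given an optimal policy at $b$, of value 1, and the promise $d(b,c)\le N^{-1+\delta}$, finding an efficiently executable policy of value at least $1/5$ at $c$.*

*(c) Implementing an $N^{1-\delta}$-certifier, or approximating $d(b,c)$ within a factor $N^{1-\delta}$.*

*Proof.* Let $Q$ be the product of the shortest initial sequence of primes for which $Q\ge h^{7/\delta}$. By Chebyshev's estimate these primes are $O(\log h)$, so $Q=h^{O(1)}$. By the Chinese remainder theorem,
$$\mathbb Z_Q^h=\Gamma_1\oplus\dots\oplus\Gamma_n,$$
where $n=O(h\log h)$ and each $\Gamma_k$ has prime order $O(\log h)$. Write $x_k$ for the component of $x$ in $\Gamma_k$, and put $x_{>k}=\sum_{k'>k}x_{k'}$. Let $w=\lfloor Q/100\rfloor$ and $W=\{-w,\dots,w\}\subset\mathbb Z_Q$.

In the POMDP, the agent announces a vector $x$ while the environment checks one hidden row of $G$, much as a hidden clause is checked in [16]. The states are $b$, $c$, a sink, and the triples $(j,k,y)$ with $1\le j\le m$, $0\le k\le n$ and $y\in\mathbb Z_Q$. The actions are the pairs $(k,u)$ with $1\le k\le n$ and $u\in\Gamma_k$.

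- From $b$, every action leads to $(j,0,y)$, with $j$ uniform and $y$ uniform in $W$.
- From $c$, the same happens with $y$ uniform in $W-v_j$.
- Action $(k,u)$ sends $(j,k-1,y)$ to $(j,k,y+(Gu)_j)$.
- All other moves lead to the sink.

The reward is 1 at the states $(j,n,y)$ with $y\in W$, and 0 elsewhere. Let $H=n+2$. There are $O(h\log^2h)$ actions, and each contributes $O(mnQ)$ to $N$. For large $h$, it follows that
$$Q\le N\le h^5Q,\qquad H\le h^2\le N^\delta .$$
Announcing $x=0$ earns 1 from $b$, which is optimal.

*The random case.* With one observation, some fixed action sequence is optimal. A sequence earns nothing unless it announces a vector $x$. Its value at $c$ is then at most the fraction of rows $j$ with $(Gx-v)_j\in W+W$. For fixed $G$ and $x$, these events are independent, and each has probability at most $(4w+1)/Q\le1/20$. Hoeffding's inequality and a union bound over $x$ give
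$$\Pr[V^*(c)>1/10]\le Q^h\exp(-m/200)=o(1).$$

*The planted case.* With probability $1-o(1)$, we have $\|e\|_\infty\le h$. Let $\phi$ exchange $b$ and $c$, fix the sink, and act on the other actions and states by
$$(k,u)\mapsto(k,\,x_k^*-u),\qquad(j,k,y)\mapsto\big(j,k,\,-y-(Gx^*_{>k})_j\big).$$
This is an involution. It preserves rewards because $x^*_{>n}=0$ and $W=-W$. It preserves the deterministic transitions because
$$-y-(Gx^*_{>k-1})_j+\big(G(x_k^*-u)\big)_j=-\big(y+(Gu)_j\big)-(Gx^*_{>k})_j .$$
In the transition rows of $b$, it compares, for each $j$, the uniform distributions on $W$ and on $W+e_j$. The rows of $c$ give the same distance, since $\phi$ is an involution. Using $N^\delta\ge h^7$, we get for large $h$
$$d(b,c)\le\frac{2h}{2w+1}\le\frac{200h}Q\le\frac{200h^6}N\le N^{-1+\delta}.$$
This proves (a).

For (b), run the algorithm within its time bound, supplying the policy that announces $x=0$. Estimate the value of its output at $c$ by simulation. With probability $1-o(1)$ over the instance, the promise holds in the planted case, while no policy has value above $1/10$ in the random case. The estimate therefore distinguishes the cases.

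For (c), carry out the construction with $\delta/4$ in place of $\delta$. Then $\Lambda\le\frac32N^{\delta/2}$. With probability $1-o(1)$, an $N^{1-\delta}$-certifier outputs at most $\frac32N^{-\delta/4}$ in the planted case and at least $9/10$ in the random case. Finally, if $d(b,c)\le d'\le\kappa\,d(b,c)$, then $\Lambda d'$ is a valid output for a $\kappa$-certifier by Corollary 1. □

### 5.2. Limits of Symmetry Exploitation in POSGs

With two agents, a polynomial lower bound for certifiers needs neither a long horizon nor a cryptographic assumption.

**Theorem 5.** *Fix $\delta\in(0,\frac16)$. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $N^{1/6-\delta}$-certifier for two-agent DEC-POMDPs of horizon 2.*

*Proof.* Apply Lemma 1 with $K=\ell^{\lceil1/\delta\rceil}$ and $\ell$ large. Use Gaussian elimination to find a solution $f^0$ of $\mathcal E$ with $y^*=1$. If there is none, $\psi$ is unsatisfiable. Let $\mathcal E'$ be $\mathcal E$ together with the equation $y^*+y^*+y^*=0$. Put $\eta=1/(3|\mathcal E'|+1)$, and let $\mathcal B$ be the union of the blocks.

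The states are $b$, $c$, the *checks* $(E,k)$ with $E\in\mathcal E'$ and $k\in\{1,2,3\}$, and the *probes* $(y,\beta)$ with $y\in\mathcal B$ and $\beta\in\mathbb F_2$. From $b$, every joint action leads to each check with probability $\eta$, and to each probe $(y,0)$ with probability $\eta/|\mathcal B|$. From $c$, the probes $(y,f^0_y)$ are used instead. Checks and probes are absorbing.

In a check $(E,k)$ with $E=(y_1,y_2,y_3)$, agent 1 observes $E$ and agent 2 observes $y_k$. In a probe $(y,\beta)$, agent 2 observes $y$. All other observations are blank.

Agent 1 has the actions $(E,\sigma)$ with $\sigma\in\mathbb F_2^3$ of even parity. Agent 2 has the actions $(y,\beta)$ for all variables $y$ and bits $\beta$. The check $(E,k)$ pays 1 if the actions have the form $(E,\sigma)$ and $(y_k,\sigma_k)$. The probe $(y,\beta)$ pays 1 if agent 2 plays $(y,\beta)$. All other rewards are zero. Answering with zeros shows that $V^*(b)=1$.

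Suppose that $\psi$ is satisfiable, and take $f$ from Lemma 1(a). Then $f+f^0$ solves $\mathcal E'$. Exchange $b$ and $c$, and add $f+f^0$ to the bits of all probes and actions. This relabeling changes only the transition rows of $b$ and $c$, and it changes them by at most $2\eta/q$. Since $\Lambda=4$, a $\kappa$-certifier outputs at most $8\kappa\eta/q$.

Suppose that $\psi$ is unsatisfiable, and take a deterministic optimal policy at $c$. We may assume that agent 2 answers each observation $y$ with an action $(y,g_y)$, since other answers earn nothing. If $g$ violates an equation of $\mathcal E'$, one of the three checks of that equation fails, and the loss is at least $\eta$. Otherwise $g+f^0$ solves $\mathcal E$ with $y^*=1$, so more than $Kq$ of the probes reached from $c$ fail, by Lemma 1(b). As $|\mathcal B|\le8\ell q^2$, in both cases
$$V^*(b)-V^*(c)\ge\frac{\eta K}{8\ell q}.$$

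A $\kappa$-certifier thus decides satisfiability whenever $64\ell\kappa<K$. Here $N=O\big((\ell q^2\log^4q)^3\big)\le\ell^{22}K^6$. Hence $N^{1/6-\delta}\le\ell^4K^{1-6\delta}\le K/\ell^2$, which suffices for $\ell>64$. □

## 6. Conclusion

Approximate symmetries of POMDPs and POSGs can be computed, with a value error bound, by the same graph solvers that find exact ones. The price is a factor $O(N)$ in the error. If LWE with polynomial modulus has no quasipolynomial algorithm, then no quasipolynomial method reduces this factor to $N^{1-\delta}$, whether it finds a relabeling or only certifies values. An error bound independent of the model size exists by Theorem 1, but in the worst case it cannot be evaluated efficiently.

Two questions remain open. For symmetry discovery we have proved NP-hardness only up to the factor $N^{1/2-\delta}$, and the range from there to $N^{1-\delta}$ rests on LWE. Also, our lower bounds concern finding a symmetry or relating two given beliefs. They do not settle whether planning is easy when approximate symmetries are so plentiful that they reduce all reachable beliefs to a few representatives.

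## References

[1] Arvind, V., Köbler, J., Kuhnert, S., Vasudev, Y., 2012. Approximate graph isomorphism. In: Proceedings of MFCS. pp. 100–111.

[2] Babai, L., 2016. Graph isomorphism in quasipolynomial time. In: Proceedings of STOC. pp. 684–697.

[3] Cai, J.-Y., Fürer, M., Immerman, N., 1992. An optimal lower bound on the number of variables for graph identification. Combinatorica 12 (4), 389–410.

[4] Cantor, D. G., 1989. On arithmetical algorithms over finite fields. Journal of Combinatorial Theory, Series A 50 (2), 285–300.

[5] Even-Dar, E., Mansour, Y., 2003. Approximate equivalence of Markov decision processes. In: Proceedings of COLT. pp. 581–594.

[6] Gervens, T., Grohe, M., 2022. Graph similarity based on matrix norms. In: Proceedings of MFCS.

[7] Hochbaum, D. S., Maass, W., 1985. Approximation schemes for covering and packing problems in image processing and VLSI. Journal of the ACM 32 (1), 130–136.

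[8] Kang, B. K., Kim, K.-E., 2012. Exploiting symmetries for single- and multi-agent partially observable stochastic domains. Artificial Intelligence 182–183, 32–57.

[9] Kearns, M., Singh, S., 2002. Near-optimal reinforcement learning in polynomial time. Machine Learning 49, 209–232.

[10] Liu, S., Yao, Y., Huang, P., Xu, M., Zhao, D., 2026. MIRROR: Reflecting hidden symmetries from offline robot interaction data. arXiv:2610.17422.

[11] Mathon, R., 1979. A note on the graph isomorphism counting problem. Information Processing Letters 8 (3), 131–132.

[12] Muglich, D., Forkel, J., van der Pol, E., Foerster, J., 2025. Expected return symmetries. arXiv:2502.01711.

[13] Narayanamurthy, S. M., Ravindran, B., 2008. On the hardness of finding symmetries in Markov decision processes. In: Proceedings of ICML. pp. 688–695.

[14] OpenAI, 2026. Ten advances in mathematics and theoretical computer science, chapter on the closest vector problem. Preprint.

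[15] O'Donnell, R., Wright, J., Wu, C., Zhou, Y., 2014. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. In: Proceedings of SODA. pp. 1659–1677. (The citation of O'Donnell et al. in Section 1 refers to this entry.)

[16] Papadimitriou, C. H., Tsitsiklis, J. N., 1987. The complexity of Markov decision processes. Mathematics of Operations Research 12 (3), 441–450.

[17] Peikert, C., Regev, O., Stephens-Davidowitz, N., 2017. Pseudorandomness of Ring-LWE for any ring and modulus. In: Proceedings of STOC. pp. 461–473.

[18] Ravindran, B., Barto, A. G., 2004. Approximate homomorphisms: A framework for non-exact minimization in Markov decision processes. In: Proceedings of the 5th International Conference on Knowledge Based Computer Systems.

[19] Regev, O., 2009. On lattices, learning with errors, random linear codes, and cryptography. Journal of the ACM 56 (6), Article 34.

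[20] Tewolde, E., Zhang, B. H., Oesterheld, C., Sandholm, T., Conitzer, V., 2025. Computing game symmetries and equilibria that respect them. In: Proceedings of AAAI. arXiv:2501.08905.
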